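# Ranges of maximal monotone operators under weak interiority conditions: the Mackey topology and beyond

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the range theorems of the reflexive theory extend to maximal monotone operators on an arbitrary Banach space $X$ whose domains have interior points relative to their closed affine hulls. Among the locally convex topologies on $X^*$ between the weak-star and the norm topology, the convexity of the closure of the range and the density forms of the Browder, Minty and Brezis–Haraux theorems hold exactly for those contained in the Mackey topology. We also characterize the closed convex sets that meet the range of every coercive maximal monotone operator with interior domain points. For the norm topology no local restriction remains: if $X$ is non-reflexive and $X^*$ is separable, every closed subset of $X^*$ agrees, on any given ball, with the closure of the range of an everywhere defined, single-valued maximal monotone operator. The last section characterizes Grothendieck spaces by the weak connectedness of such ranges.

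**Mathematics Subject Classification (2020)** 47H05 · 46B10 · 46A20

## 1 Introduction

In a reflexive Banach space the range of a maximal monotone operator has a convex closure [14], and it is the whole dual space if the operator is coercive [4,12]. Under a mild additional condition, the range of a sum differs little from the sum of the ranges [2]. These facts underlie most applications of monotonicity to nonlinear equations.

Gossez extended much of this theory to operators of dense type in general Banach spaces [9]. He also showed that, on $\ell_1$, a coercive operator with full domain may have a range whose norm closure is neither the whole dual nor convex [10,11]. Further operators that are not of dense type were constructed in [1,5]. In the positive direction, Fitzpatrick and Phelps [8, Proposition 1.4] proved that the weak-star closure of the range is convex when the domain is the whole space. Voisei and Zălinescu [15, Corollary 5] deduced from their chain rule that a relative interior point of the domain is enough. Some such hypothesis is needed, as can be seen from Yang's counterexample to the Rockafellar Conjecture [16].

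The objective of this note is to locate the boundary between the theorem of Voisei and Zălinescu and the examples of Gossez, and to describe what lies beyond it. Under the interiority condition of [15], the boundary is the Mackey topology, in every Banach space (Theorem 2). This follows from an exact solvability criterion for operators with interior domain points, and from its converse (Theorem 1).

Beyond that boundary much more is lost than convexity. When $X^*$ is separable, every closed set containing a weak-star sequentially dense closed convex set is the norm closure of the range of an everywhere defined maximal monotone operator (Theorem 4). If $X$ is also non-reflexive, such closures are therefore arbitrary on any prescribed ball (Corollary 3).

The paper is organized as follows. Section 2 contains the notation and the results we quote. Section 3 gives the range criteria and proves that they are optimal. Section 4 constructs operators with prescribed range. Section 5 shows that the separability used in that construction cannot simply be omitted.

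## 2 Main notions

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $U_X$, regarded as a subspace of $X^{**}$. Topological terms refer to the norm unless another topology is named. The adjoint of a continuous linear operator $A$ is $A^\top$, and $t^+:=\max\{t,0\}$.

The *Mackey topology* $\tau_M^*$ on $X^*$ has as a base of neighborhoods of $0$ the polars $C^0$ of the weakly compact absolutely convex sets $C\subset X$. By the Mackey–Arens theorem, a locally convex topology $\tau\supset w^*$ on $X^*$ is contained in $\tau_M^*$ if and only if $(X^*,\tau)^*=X$. For a nonempty set $K\subset X^*$ we put
$$\sigma_K(\xi):=\sup_{p\in K}\langle p,\xi\rangle\quad(\xi\in X^{**}),\qquad b(K):=\{\xi\in X^{**}\mid \sigma_K(\xi)<\infty\}.$$

We write $\operatorname{core}S$ for the algebraic interior of a set $S$. As in [15], ${}^{ic}S$ is the relative algebraic interior of $S$ if $\operatorname{aff}S$ is closed, and is empty otherwise.

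Operators are identified with their graphs, and $\mathfrak M(X)$ is the class of maximal monotone operators $X\rightrightarrows X^*$. The duality mapping is $J:=\partial\frac12\|\cdot\|^2$. The Fitzpatrick function [7] of $M$ is the convex function
$$\varphi_M(x,p):=\sup\{\langle x-u,u^*\rangle+\langle u,p\rangle\mid (u,u^*)\in M\}.$$
If $M$ is monotone then $M\subset\operatorname{dom}\varphi_M$. Directly from the definition,
$$\varphi_{M+N}(x,p+q)\le\varphi_M(x,p)+\varphi_N(x,q),\qquad \varphi_{A^\top MA}(r,A^\top p)\le\varphi_M(Ar,p).\tag{1}$$

We call $M$ *rectangular* if $\operatorname{dom}M\times\operatorname{Im}M\subset\operatorname{dom}\varphi_M$; this is the condition of [2]. We call $M$ *coercive* if, for some $x_0\in\operatorname{dom}M$, one has $\langle u-x_0,u^*\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$ with $(u,u^*)\in M$. For monotone $M$ this implies $\operatorname{dom}\varphi_M(x_0,\cdot)=X^*$.

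A monotone operator is locally bounded on the interior of its domain [13]. A monotone map $T:X\to X^*$ is maximal if and only if it is norm-to-weak-star continuous. We also use the following results, in which $M,N\in\mathfrak M(X)$.

**(F1)** [15, Corollary 3 and Lemma 1] The set ${}^{ic}(\operatorname{dom}M)={}^{ic}(\operatorname{conv}\operatorname{dom}M)$ is the interior of $\operatorname{dom}M$ relative to its closed affine hull. This hull contains $\Pr_X(\operatorname{dom}\varphi_M)$.

**(F2)** [15, Theorem 4] Let $A$ be a continuous linear operator from a Banach space into $X$. If ${}^{ic}(\operatorname{dom}M)\ne\emptyset$ and $0\in{}^{ic}(\operatorname{Im}A-\operatorname{conv}\operatorname{dom}M)$, then $A^\top MA$ is maximal monotone.

**(F3)** [15, Corollary 4] The sum $M+N$ is maximal monotone if
$${}^{ic}(\operatorname{dom}M)\neq\emptyset,\qquad{}^{ic}(\operatorname{dom}N)\ne\emptyset,\qquad 0\in{}^{ic}(\operatorname{dom}M-\operatorname{dom}N).\tag{2}$$
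Under (2) the two relative interiors intersect (see the proof of [15, Theorem 4]), so ${}^{ic}(\operatorname{dom}(M+N))\ne\emptyset$ as well.

**(F4)** If $R$ is reflexive, $S\in\mathfrak M(R)$, $L\subset R^*$ is closed and convex, and $0\in\operatorname{core}(\Pr_{R^*}(\operatorname{dom}\varphi_S)-L)$, then $L\cap\operatorname{Im}S\neq\emptyset$. This is [15, Corollary 2] applied to $S^{-1}$ and the normal cone of $L$.

**(F5)** [6] For every weakly compact $C\subset X$ there are a reflexive space $R$ and an injective continuous linear operator $A:R\to X$ with $C\subset A(U_R)$.

## 3 Range criteria in general Banach spaces

All our examples are built from the increments of a running maximum. The estimate below is a transfinite form of the energy inequality for the one-sided play operator of hysteresis theory (see [3]).

**Lemma 1** *Let $(u_\alpha)$ be a nonempty family of continuous affine functions on $X$ whose linear parts $f_\alpha$ form a bounded set, and suppose that $\sigma:=\sup_\alpha u_\alpha$ is finite. Put $\mu(x,t):=(\sigma(x)-t)^+$. There is a continuous map $G:X\times\mathbb R\to X^*$ such that:*

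(i) *$G(x,t)=\sum_\alpha d_\alpha f_\alpha$, where $d_\alpha=d_\alpha(x,t)\ge0$, $\sum_\alpha d_\alpha=\mu(x,t)$, and $d_\alpha=0$ unless $u_\alpha(x)>t$;*

(ii) *for all $(x,t)$ and $(x',t')$, with $\mu:=\mu(x,t)$ and $\mu':=\mu(x',t')$,*
$$\langle x-x',G(x,t)-G(x',t')\rangle\ge(t-t')(\mu-\mu')+\tfrac12(\mu-\mu')^2\ge-\tfrac12(t-t')^2.\tag{3}$$

*Proof* Index the family by the ordinals $\alpha<\kappa$. Set
$$m_\alpha:=\max\Big\{t,\sup_{\beta<\alpha}u_\beta(x)\Big\}\quad(\alpha\le\kappa),\qquad d_\alpha:=m_{\alpha+1}-m_\alpha\quad(\alpha<\kappa).$$
The map $\alpha\mapsto m_\alpha$ is nondecreasing and continuous at limit ordinals. By transfinite induction, $\sum_{\beta<\alpha}d_\beta=m_\alpha-t$. Thus $G:=\sum_\alpha d_\alpha f_\alpha$ is well defined and satisfies (i).

Each $d_\alpha$ is continuous in $(x,t)$, and so is their sum. Since they are nonnegative, $(x,t)\mapsto(d_\alpha)$ is continuous into $\ell_1(\kappa)$. Hence $G$ is continuous.

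Use primes for the quantities associated with $(x',t')$, and let $w_\alpha:=m_\alpha-m'_\alpha$. If $d_\alpha>0$, then $u_\alpha(x)=m_{\alpha+1}$ and $u_\alpha(x')\le m'_{\alpha+1}$, so $\langle x-x',f_\alpha\rangle\ge w_{\alpha+1}$. If $d'_\alpha>0$, the opposite inequality holds. Therefore
$$(d_\alpha-d'_\alpha)\langle x-x',f_\alpha\rangle\ge(w_{\alpha+1}-w_\alpha)w_{\alpha+1}\ge\tfrac12(w_{\alpha+1}^2-w_\alpha^2).$$
The terms on the left are absolutely summable. By transfinite induction their sum is at least $\frac12(w_\kappa^2-w_0^2)$. Since $w_0=t-t'$ and $w_\kappa=w_0+\mu-\mu'$, we get (3). □

The next result shows that every element of $X^{**}\setminus X$ detects a failure of the reflexive theory.

**Proposition 1** *For every $\xi\in X^{**}\setminus X$ there are continuous monotone maps $T_0,T_1,T_2:X\to X^*$ and elements $h\in X$, $g\in X^*$ such that:*

(i) *$T_0$ is coercive and $\operatorname{Im}T_0\subset\ker\xi$;*

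(ii) *$\langle p,\xi\rangle\ge1$ for every $p\in\operatorname{Im}(T_1+J)$;*

(iii) *$T_2$ is coercive and rectangular, $T_2(\pm h)=\pm g$, and $\langle p,\xi\rangle+|\langle h,p\rangle|\ge1$ for every $p\in\operatorname{Im}T_2$.*

*Proof* Let $B:=U_{X^*}\cap\ker\xi$. The direct sum $X\oplus\mathbb R\xi$ is topological, so there is $\gamma>0$ such that
$$\sup_{f\in B}\langle x,f\rangle=\operatorname{dist}(x,\mathbb R\xi)\ge\gamma\|x\|\quad\forall x\in X.$$
Let $G_0$ be given by Lemma 1 for the family $B$, and put $T_0:=G_0(\cdot,0)$. This map takes values in $\ker\xi$, and $\|T_0x\|\le\|x\|$. By (3) it is monotone and $\langle x,T_0x\rangle\ge\frac12\gamma^2\|x\|^2$. This proves (i).

Choose $f_0\in X^*$ with $\langle f_0,\xi\rangle=1$, and $r$ with $r\gamma\ge\|f_0\|+\|\xi\|$. Let $\sigma$ and $G$ correspond to the family $f_0+rB$. Then
$$\sigma(0)=0,\qquad\sigma(x)\ge\|\xi\|\|x\|,\qquad\langle G(x,t),\xi\rangle=(\sigma(x)-t)^+.$$
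Hence $T_1:=G(\cdot,-1)$ satisfies (ii).

Choose $g\in\ker\xi$ and $h\in X$ with $\langle h,g\rangle=1$. Write $s:=\langle x,g\rangle$ and $Px:=x-sh$, and define
$$T_2x:=sg+P^\top\big[T_0(Px)+G(Px,|s|-1)\big].$$
By (3),
$$\langle x-x',T_2x-T_2x'\rangle\ge\tfrac12(s-s')^2+\langle Px-Px',T_0(Px)-T_0(Px')\rangle\ge0.$$
Taking $x'=0$ gives $\langle x,T_2x-T_20\rangle\ge\gamma'\|x\|^2$ for some $\gamma'>0$. Since $T_2$ has at most linear growth, it is coercive and $\varphi_{T_2}$ is finite everywhere. Clearly $T_2(\pm h)=\pm g$. Finally, $P^\top q=q-\langle h,q\rangle g$, whence
$$\langle h,T_2x\rangle=s,\qquad\langle T_2x,\xi\rangle=(\sigma(Px)+1-|s|)^+\ge1-|s|.\qquad\square$$

We can now characterize the convex sets $K$ for which the inclusion $Tx\in K$ is always solvable.

**Theorem 1** *Let $K\subset X^*$ be nonempty, closed and convex. The following statements are equivalent:*

(a) *$b(K)\subset X$;*

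(b) *$K\cap\operatorname{Im}M\ne\emptyset$ whenever $M\in\mathfrak M(X)$, $\operatorname{int}(\operatorname{dom}M)\neq\emptyset$, and $0\in\operatorname{core}(\operatorname{dom}\varphi_M(x_0,\cdot)-K)$ for some $x_0\in X$;*

(c) *$K\cap\operatorname{Im}M\neq\emptyset$ for every coercive $M\in\mathfrak M(X)$ with $\operatorname{int}(\operatorname{dom}M)\neq\emptyset$;*

(d) *$K\cap\operatorname{Im}T\ne\emptyset$ for every continuous coercive monotone map $T:X\to X^*$.*

*Proof* The implications (b) ⇒ (c) ⇒ (d) are clear. If $\xi\in b(K)\setminus X$, take $T_0$ from Proposition 1 and $p\in X^*$ with $\langle p,\xi\rangle>\sigma_K(\xi)$. The range of $T_0+p$ misses $K$. Thus (d) ⇒ (a).

Assume (a), let $M$ and $x_0$ be as in (b), and put $D:=\operatorname{dom}\varphi_M(x_0,\cdot)$. After subtracting a point of $D\cap K$ from $K$ and from the values of $M$, we have $0\in D\cap K$. The set
$$C:=\{\xi\in U_{X^{**}}\mid\sigma_K(\xi)\le1\}$$
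is weak-star compact and lies in $X$, so it is weakly compact. Apply (F5) to the union of $C$, $\{x_0\}$, and one interior point of $\operatorname{dom}M$. We obtain $A:R\to X$, and $S:=A^\top MA\in\mathfrak M(R)$ by (F2). Let $L:=\operatorname{cl}A^\top(K)$.

Every point outside $K$ is strictly separated from $K$ by an element of $b(K)$, and $b(K)=\mathbb R_+C\subset\operatorname{Im}A$. Consequently
$$(A^\top)^{-1}(L)=K.\tag{4}$$
Since $A$ is injective and $C\subset A(U_R)$, homogeneity gives $\|r\|\le\|Ar\|+\sigma_K(Ar)$ for all $r\in R$. The right-hand side is the support function of $A^\top(U_{X^*})+L$. This convex set is closed, because its first summand is weakly compact. Hence
$$U_{R^*}\subset A^\top(U_{X^*})+L.\tag{5}$$

Let $w\in U_{R^*}$. By (5), $-w=A^\top u+l$ with $u\in U_{X^*}$ and $l\in L$. By hypothesis, $-tu=d-k$ for some $t\in(0,1]$, $d\in D$ and $k\in K$. Then
$$\tfrac t2w=A^\top(\tfrac12d)-\tfrac12(A^\top k+tl)\in A^\top(D)-L.$$
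Since $x_0\in\operatorname{Im}A$, (1) gives $A^\top(D)\subset\Pr_{R^*}(\operatorname{dom}\varphi_S)$. So (F4) applies and yields $r\in R$ and $p\in M(Ar)$ with $A^\top p\in L$. By (4), $p\in K$. □

For a singleton $K$, condition (a) says that $X$ is reflexive, and (d) is the theorem of Browder and Minty. For $K=p+Y^\perp$, with $Y\subset X$ a closed subspace, (a) says that $Y$ is reflexive. Theorem 1 also gives a form of the interior part of the Brezis–Haraux theorem.

**Corollary 1** *Let $M,N\in\mathfrak M(X)$ be rectangular with $\operatorname{int}(\operatorname{dom}M)\cap\operatorname{int}(\operatorname{dom}N)\neq\emptyset$. If $K\subset X^*$ is nonempty, closed and convex and $b(K)\subset X$, then*
$$\operatorname{core}\big(\operatorname{conv}(\operatorname{Im}M+\operatorname{Im}N)-K\big)\subset\operatorname{Im}(M+N)-K.$$

*Proof* The sum is maximal by (F3). For $x_0\in\operatorname{dom}(M+N)$, the convex set $\operatorname{dom}\varphi_{M+N}(x_0,\cdot)$ contains $\operatorname{Im}M+\operatorname{Im}N$ by (1). Apply Theorem 1(b) to the translates of $K$. □

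**Corollary 2** *If $M\in\mathfrak M(X)$ and ${}^{ic}(\operatorname{dom}M)\ne\emptyset$, then $\operatorname{Im}M$ is $\tau_M^*$-dense in the convex set $\Pr_{X^*}(\operatorname{dom}\varphi_M)$.*

*Proof* After a translation, $Y:=\operatorname{aff}(\operatorname{dom}M)$ is a closed subspace. Let $I:Y\to X$ be the inclusion. By (F1) and (F2), $M_Y:=I^\top MI$ is maximal monotone and its domain has interior points in $Y$. By maximality, the values of $M$ are invariant under addition of $Y^\perp$. In particular the case $Y=\{0\}$ is trivial.

Let $(x_0,p)\in\operatorname{dom}\varphi_M$. Then $x_0\in Y$ by (F1), and $\varphi_{M_Y}(x_0,I^\top p)<\infty$ by (1). Let $C\subset X$ be weakly compact and absolutely convex. The set $W:=I^\top(C^0)$ is a convex neighborhood of $0$ in $Y^*$, so
$$K:=I^\top p+\tfrac12\operatorname{cl}W\subset I^\top p+W.$$
An element of $Y^{**}=Y^{\perp\perp}$ that is bounded above on $K$ is bounded above on $C^0$. By the bipolar theorem it belongs to a multiple of $C$, hence to $X\cap Y^{\perp\perp}=Y$.

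Theorem 1(b), applied in $Y$, now gives $(y,y^*)\in M$ and $q\in C^0$ with $I^\top y^*=I^\top(p+q)$. Therefore $p+q\in y^*+Y^\perp\subset M(y)$. □

**Theorem 2** *Let $\tau$ be a locally convex topology on $X^*$ between the weak-star and the norm topology. The following statements are equivalent:*

(a) *$\tau\subset\tau_M^*$;*

(b) *$\operatorname{cl}_\tau(\operatorname{Im}M)$ is convex for every $M\in\mathfrak M(X)$ with ${}^{ic}(\operatorname{dom}M)\neq\emptyset$;*

(c) *$\operatorname{cl}_\tau(\operatorname{Im}M)=X^*$ for every coercive $M\in\mathfrak M(X)$ with ${}^{ic}(\operatorname{dom}M)\neq\emptyset$;*

(d) *$\operatorname{cl}_\tau(\operatorname{Im}(M+J))=X^*$ for every $M\in\mathfrak M(X)$ with ${}^{ic}(\operatorname{dom}M)\neq\emptyset$;*

(e) *$\operatorname{cl}_\tau(\operatorname{Im}(M+N))=\operatorname{cl}_\tau(\operatorname{Im}M+\operatorname{Im}N)$ for all rectangular $M,N\in\mathfrak M(X)$ satisfying* (2).

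*If* (a) *fails, each of* (b)–(e) *fails for continuous single-valued operators $M,N$ defined on all of $X$.*

*Proof* Assume (a). By Corollary 2,
$$\operatorname{cl}_\tau(\operatorname{Im}M)=\operatorname{cl}_\tau\big(\Pr\nolimits_{X^*}(\operatorname{dom}\varphi_M)\big)\tag{6}$$
whenever $M\in\mathfrak M(X)$ and ${}^{ic}(\operatorname{dom}M)\ne\emptyset$. This gives (b) and (c). The operator $M+J$ is coercive, and it is maximal by (F3), so (d) follows from (c). For (e), apply (6) to $M+N$, using (F3) and (1).

If (a) fails, some $\xi\in X^{**}\setminus X$ is $\tau$-continuous. Apply Proposition 1. The map $T_1$ contradicts (d). The set
$$\{p\in X^*\mid\langle p,\xi\rangle+|\langle h,p\rangle|<1\}$$
is a $\tau$-neighborhood of $0$ that misses both $\operatorname{Im}T_2$ and $\operatorname{Im}(2T_2)$. Since $\pm g\in\operatorname{Im}T_2$, statements (b), (c) and (e) fail for $M=N=T_2$. □

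The case $\tau=w^*$ of (b) is the range assertion of [15, Corollary 5], which is proved there by restriction to finite-dimensional subspaces. Our proof of (a) ⇒ (b) follows that idea, with the reflexive spaces of [6] replacing those subspaces. The examples in [10,11] concern the norm topology for $X=\ell_1$.

*Remark 1* The interiority condition cannot be removed from (b), even for $\tau=w^*$. For the maximal monotone operator on $c_0$ constructed in [16], there is $h\in c_0$ such that $\{\langle h,p\rangle\mid p\in\operatorname{Im}M\}=\mathbb R\setminus[-1,1]$.

## 4 Operators with prescribed range

We call $K\subset X^*$ *weak-star sequentially dense* if every element of $X^*$ is the weak-star limit of a sequence in $K$. The next theorem says that an operator can take its values in such a convex set everywhere except on a discrete set, and take arbitrarily prescribed values there.

**Theorem 3** *Let $X$ be separable and infinite-dimensional. Let $K\subset X^*$ be closed, convex and weak-star sequentially dense, and let $p_1,p_2,\dots$ be distinct elements of $X^*$. There are points $x_i\in X$ with $\|x_i\|\to\infty$ and a maximal monotone map $T:X\to X^*$ such that*
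$$Tx_i=p_i\quad(i\ge1),\qquad Tx\in K\quad\text{for }x\notin E:=\{x_1,x_2,\dots\}.$$
*Moreover, $T$ is continuous on $X\setminus E$.*

*Proof* We shall construct affine functions $a_i$ with linear parts $p_i$, together with convex functions generated by elements of $K$. The latter will rise above $\sup_i a_i$ everywhere except on $E$. The map $T$ is then obtained from Lemma 1.

*Step 1: interpolation in $K$.* Define
$$\rho(p):=\inf\{r>0\mid p\in\operatorname{cl}_{w^*}(K\cap rU_{X^*})\}.$$
This function is convex and lower semicontinuous, and $\rho(p)\ge\|p\|$. It is finite because weak-star convergent sequences are bounded. Hence it is continuous.

We claim that, for $p\in X^*$ and a finite-dimensional subspace $F\subset X$, the set
$$K(p,F):=\{v\in K\mid\|v\|\le\rho(p)+1,\ v|_F=p|_F\}$$
is not contained in any subspace of countable algebraic dimension.

By continuity of $\rho$, the weak-star closure of $K\cap(\rho(p)+1)U_{X^*}$ contains a ball centered at $p$. So, for each finite-dimensional $F'\supset F$, the restrictions to $F'$ of the elements of $K\cap(\rho(p)+1)U_{X^*}$ form a convex neighborhood of $p|_{F'}$. It follows that the closed convex set $K(p,F)$ is nonempty and infinite-dimensional. If it were covered by countably many finite-dimensional subspaces, one of them would contain a nonempty relatively open part of it, by Baire's theorem. By convexity that subspace would contain the whole set. This proves the claim.

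*Step 2: the induction.* Fix a null sequence $(h_l)$ with dense linear span in $X$, and let $Q$ be the compact set $\{0,\pm h_1,\pm h_2,\dots\}$. Fix also a sequence $(g_k)$ in the open unit ball of $X^*$ such that $\limsup_k\langle x,g_k\rangle=\|x\|$ for every $x\in X$.

For $1\le i\le k\le n$ we choose $b_i\in\mathbb R$, $x_i\in X$, $\delta_i,\varepsilon_k>0$, and $e_{ik},v_{ikn}\in X^*$. With these we define
$$a_i(x):=\langle x,p_i\rangle-b_i,\qquad\theta_m:=\max_{i\le m}a_i,$$
$$u_{ik}(x):=a_i(x)+\varepsilon_k\big(\langle x-x_i,e_{ik}\rangle-1/k\big),\qquad u_{ikn}(x):=u_{ik}(0)+\langle x,v_{ikn}\rangle,$$
and $F_n:=\operatorname{span}\{h_1,\dots,h_n,x_1,\dots,x_n\}$. The following conditions are required for all admissible indices.

- **(C1)** $b_i>\rho(p_i)^2$ and $\|x_i\|>i+4$.
- **(C2)** $a_i<a_j$ on $x_j+\delta_jQ$ whenever $i\neq j$.
- **(C3)** $a_m\le\theta_{m-1}+\varepsilon_{m-1}$ on $mU_X$ for $m\ge2$.
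- **(C4)** $\|e_{ik}\|<1$, $\langle x_i,e_{ii}\rangle<-i-4$, and $\|e_{ik}-g_k\|<1/k$ for $k>i$.
- **(C5)** $\varepsilon_{k+1}\le\varepsilon_k/2$ and $\varepsilon_k(1+\|x_i\|)\le1/k$.
- **(C6)** $v_{ikn}\in K$, $\|v_{ikn}\|\le\rho(p_i)+2$, and $v_{ikn}=p_i+\varepsilon_ke_{ik}$ on $F_n$.
- **(C7)** $u_{ik}(x_j)<a_j(x_j)$ and $u_{ikn}(x_j)<a_j(x_j)$ for every $j$.
- **(C8)** The family of all $e_{ik}$ and $v_{ikn}$ is linearly independent modulo $\operatorname{span}\{p_1,p_2,\dots\}$.

Suppose that all objects with indices smaller than $m$ have been chosen. We choose those whose largest index is $m$.

For $m=1$ choose $b_1,x_1$ satisfying (C1), and take $\delta_1=1$. For $m\ge2$ let
$$\beta:=\sup_{x\in X}\big(\langle x,p_m\rangle-\theta_{m-1}(x)\big).$$
If $p_m\notin\operatorname{conv}\{p_1,\dots,p_{m-1}\}$, then $\beta=\infty$. A large $b_m$ then satisfies $b_m>\rho(p_m)^2$, (C3), and (C2) for $i=m>j$.

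Otherwise, linear programming duality gives convex coefficients $\nu_i$ $(i<m)$ with $p_m=\sum\nu_ip_i$ and $\beta=\sum\nu_ib_i$. Since $\rho^2$ is convex, $\beta>\rho(p_m)^2$. Moreover,
$$\langle\cdot,p_m\rangle-\beta=\sum_{i<m}\nu_ia_i\le\theta_{m-1}.$$
No $\nu_j$ equals $1$, because the $p_i$ are distinct. So this function is strictly smaller than $a_j$ on the compact set $x_j+\delta_jQ$, for each $j<m$. Thus any $b_m$ slightly smaller than $\beta$ meets the same three requirements.

In both cases $b_m<\beta$, so there is $\bar x$ with $a_m(\bar x)>\theta_{m-1}(\bar x)$. By (C8) there is $y\in X$ at which $p_1,\dots,p_m$ vanish and all the previously chosen $e_{ik}$ and $v_{ikn}$ equal $-1$. Along the ray $\bar x+ty$, the functions $a_1,\dots,a_m$ are constant, while the previously defined $u_{ik}$ and $u_{ikn}$ tend to $-\infty$. Take $x_m:=\bar x+ty$ with $t$ large, and then $\delta_m$ small. This secures (C1), (C2), and (C7) for the functions defined so far.

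Next choose the $e_{im}$, $i\le m$, one after another. Condition (C4) restricts each of them to a nonempty open set, so (C8) can be preserved. Choose $\varepsilon_m$ small enough that (C5) holds, that $\rho(p_i+\varepsilon_me_{im})\le\rho(p_i)+1$ for $i\le m$, and that $u_{im}(x_j)<a_j(x_j)$ for $i,j\le m$. The last inequality is automatic for $i=j$, and it follows from (C2) for $i\ne j$ when $\varepsilon_m$ is small.

Finally, Step 1 allows us to choose successively
$$v_{ikm}\in K(p_i+\varepsilon_ke_{ik},F_m)\qquad(i\le k\le m)$$
while preserving (C8). Then (C6) holds. Since $u_{ikm}(x_j)=u_{ik}(x_j)$ for $j\le m$, so does (C7). The induction is complete.

Put
$$\theta:=\sup_ia_i,\qquad\sigma_{ik}:=\sup_{n\ge k}u_{ikn}.$$
By (C1), $a_i(x)\le\frac14\|x\|^2$, so $\theta$ is a finite continuous convex function. By (C6), $\sigma_{ik}$ is Lipschitz and $u_{ikn}\to u_{ik}$ pointwise as $n\to\infty$. Hence $\sigma_{ik}\ge u_{ik}$. For fixed $i,k,j$, the sequence $u_{ikn}(x_j)$ is eventually constant. Thus (C7) and (C2) give
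$$\sigma_{ik}(x_j)<a_j(x_j)=\theta(x_j).\tag{7}$$

*Step 3: behavior for large $k$.* Let $y_r\to y$, and let $i_r\le k_r\le n_r$ with $k_r\to\infty$. Write $u_r:=u_{i_rk_rn_r}$ and $v_r:=v_{i_rk_rn_r}$. We claim that if $u_r(y_r)$ is bounded below, then
$$(p_{i_r})\text{ is bounded},\qquad v_r-p_{i_r}\xrightarrow{w^*}0,\qquad u_r(y_r)-a_{i_r}(y)\to0.\tag{8}$$
Indeed, (C4) and (C5) give $|u_{ikn}(0)+b_i|\le1/k$. So, by (C1) and (C6),
$$u_r(y_r)\le(\rho(p_{i_r})+2)\|y_r\|-\rho(p_{i_r})^2+1.$$
Therefore the sequences $\rho(p_{i_r})$, $p_{i_r}$ and $v_r$ are bounded. By (C6), $\langle h_l,v_r-p_{i_r}\rangle\to0$ for every $l$, which gives the second assertion. The third follows from
$$u_r(y_r)-a_{i_r}(y)=\langle y_r-y,v_r\rangle+\langle y,v_r-p_{i_r}\rangle+u_r(0)+b_{i_r}.$$

Only finitely many pairs $(i,k)$ have $k$ below a given bound. Arguing by contradiction, we deduce from (8) that for every $y\in X$ and $t_0>\theta(y)$ there is a neighborhood $W$ of $y$ such that
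$$\sigma_{ik}\le t_0\ \text{ on }W\quad\text{for all but finitely many }(i,k).\tag{9}$$

*Step 4: the functions $\sigma_{ik}$ rise above $\theta$ outside $E$.* Put $\lambda_k:=k/\varepsilon_k$. We show that for every $y\notin E$ there are $i\le k$ with
$$\sigma_{ik}(y)-1/\lambda_k>\theta(y).\tag{10}$$

Suppose first that $\theta(y)=a_i(y)$ for some $i$. By (C4), $\limsup_k\langle y-x_i,e_{ik}\rangle=\|y-x_i\|>0$. So $\langle y-x_i,e_{ik}\rangle>2/k$ for some $k$, and (10) follows from $\sigma_{ik}\ge u_{ik}$.

If the supremum defining $\theta(y)$ is not attained, there is $i\ge\|y\|$ with $a_i(y)=\theta_i(y)$. By (C3) and (C5), $\theta(y)\le a_i(y)+2\varepsilon_i$. By (C4), $\langle y-x_i,e_{ii}\rangle>4$. Hence
$$u_{ii}(y)-1/\lambda_i>a_i(y)+\varepsilon_i(4-2/i)\ge\theta(y),$$
and (10) holds with $k=i$.

*Step 5: the operator outside $E$.* The set $E$ is closed and discrete by (C1). For $x\notin E$ consider the equation in $t$
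$$\sum_{i\le k}\lambda_k(\sigma_{ik}(x)-t)^+=1.\tag{11}$$
Its left-hand side is nonincreasing in $t$, and strictly decreasing where it is finite and positive.

Fix $y\notin E$ and choose $t_0$ strictly between the two sides of (10). By (9), for $x$ near $y$ and $t\ge t_0$, only a fixed finite set of terms contributes to the sum. For $x$ near $y$ the sum exceeds $1$ at $t=t_0$, and it vanishes for large $t$. Consequently (11) has a unique solution $t(x)$, this solution is continuous on $X\setminus E$, and $t(x)>\theta(x)$.

Let $G_{ik}$ be given by Lemma 1 for the family $(u_{ikn})_{n\ge k}$, and define
$$Tx:=\sum_{i\le k}\lambda_kG_{ik}(x,t(x))\quad(x\notin E),\qquad Tx_j:=p_j.$$
The sum is locally finite on $X\setminus E$, so $T$ is continuous there.

Call a triple $(i,k,n)$ *active* at $x$ if $u_{ikn}(x)>\theta(x)$. By Lemma 1(i) and (11), for $x\notin E$ the value $Tx$ is a norm convergent convex combination of vectors $v_{ikn}$ with $(i,k,n)$ active at $x$. In particular $Tx\in K$.

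Write $\mu_{ik}(x):=(\sigma_{ik}(x)-t(x))^+$. For $x,x'\notin E$, (3) and (11) give
$$\langle x-x',Tx-Tx'\rangle\ge(t(x)-t(x'))\sum_{i\le k}\lambda_k\big(\mu_{ik}(x)-\mu_{ik}(x')\big)=0.$$
Thus $T$ is monotone on $X\setminus E$.

*Step 6: the points of $E$.* Let $y_r\to x_j$, and let $(i_r,k_r,n_r)$ be active at $y_r$. By (7) and continuity, no pair $(i,k)$ occurs infinitely often. Hence $k_r\to\infty$, and (8) applies with $y=x_j$. Since $u_r(y_r)>\theta(y_r)\to a_j(x_j)$ and $a_{i_r}(x_j)\le a_j(x_j)$, we obtain $a_{i_r}(x_j)\to a_j(x_j)$. Evaluating (C2) at $x_j\pm\delta_jh_l$ gives
$$\delta_j|\langle h_l,p_{i_r}-p_j\rangle|\le a_j(x_j)-a_{i_r}(x_j)\to0\quad\forall l.$$
Together with (8), this shows that $v_r\to p_j$ weak-star.

Let $V$ be a weak-star closed convex weak-star neighborhood of $p_j$. By what we have just proved, if $x$ is close enough to $x_j$, then $v_{ikn}\in V$ for every triple active at $x$. Hence $Tx\in V$ for such $x$.

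Therefore $T$ is norm-to-weak-star continuous on $X$. Passing to the limit along line segments extends monotonicity from $X\setminus E$ to $X$. It follows that $T$ is maximal monotone. □

When the dual is separable, the hypothesis on $K$ is exactly what is needed for all closed supersets of $K$ to occur.

**Theorem 4** *Assume that $X^*$ is separable, and let $K\subset X^*$ be nonempty, closed and convex. The following statements are equivalent:*

(a) *$K$ is weak-star sequentially dense;*

(b) *every closed set $S$ with $K\subset S\subset X^*$ equals $\operatorname{cl}(\operatorname{Im}T)$ for some maximal monotone map $T:X\to X^*$;*

(c) *every such $S$ equals $\operatorname{cl}(\operatorname{Im}M)$ for some $M\in\mathfrak M(X)$ with $\operatorname{dom}M=X$.*

*Proof* Assume (a). If $\dim X<\infty$, then $K=X^*$, and any positive definite linear map serves. Otherwise apply Theorem 3 to a sequence of distinct points of $S$ that is dense in $S$. This gives (b), and (b) ⇒ (c) is trivial.

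Assume (c), let $p\notin K$, and take $M$ for $S=K\cup\{p\}$. The point $p$ is isolated in $S$, so $M^{-1}(p)$ is nonempty. The values of $M$ are convex, so $M(x)=\{p\}$ on the closed set $M^{-1}(p)$. Since $K\ne\emptyset$, this set is not all of $X$, and it has a boundary point $x$. Choose $y_n\to x$ and $v_n\in M(y_n)\subset K$. The sequence $(v_n)$ is bounded by local boundedness. By maximality its only weak-star cluster point is $p$. Hence $v_n\to p$ weak-star. □

**Corollary 3** *Assume that $X$ is non-reflexive and $X^*$ is separable. For every closed $S\subset X^*$ and every $r>0$ there is a maximal monotone map $T:X\to X^*$ such that*
$$\operatorname{cl}(\operatorname{Im}T)\cap rU_{X^*}=S\cap rU_{X^*}.$$

*Proof* Take $\xi\in X^{**}\setminus X$. By the first estimate in the proof of Proposition 1, the weak-star closure of $U_{X^*}\cap\ker\xi$ contains $\gamma U_{X^*}$. Since $X$ is separable, $\ker\xi$ is weak-star sequentially dense, and so are its translates. Choose a translate $K$ disjoint from $rU_{X^*}$ and apply Theorem 4 to $K\cup S$. □

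For instance, on $c_0$ there is an everywhere defined maximal monotone map whose range closure meets the unit ball of $\ell_1$ in exactly two points, and another for which this intersection is a Cantor set. By Theorem 2, the Mackey closures of these ranges are nevertheless convex.

*Remark 2* Corollary 3 describes range closures completely on a given ball, and Theorem 4 provides a large class of them globally. We do not obtain a global characterization of all range closures, and we do not assert that the maps in Theorem 3 are coercive.

## 5 Appendix

Theorems 1 and 2 hold in every Banach space, whereas Section 4 uses weak-star convergent sequences. The following result shows that this difference is real. Recall that $X$ is a *Grothendieck space* if every weak-star null sequence in $X^*$ is weakly null.

**Theorem 5** *A Banach space $X$ is a Grothendieck space if and only if the range of every maximal monotone map $T:X\to X^*$ is connected in the weak topology of $X^*$.*

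*Proof* Such a map is norm-to-weak-star continuous. If $X$ is a Grothendieck space, it is norm-to-weak sequentially continuous, hence norm-to-weak continuous. Its range is then weakly connected.

If $X$ is not a Grothendieck space, passing to a subsequence and rescaling gives a weak-star null sequence $(f_n)$ in $X^*$ and $\xi\in X^{**}$ with $\langle f_n,\xi\rangle=1$ for all $n$. Define $A:X\to c_0$ by $Ax:=(\langle x,f_n\rangle)_n$. Then $A\ne0$, and $\langle A^\top q,\xi\rangle=\sum_nq_n$ for $q\in\ell_1$.

Apply Theorem 3 on $c_0$ with $K:=\{q\in\ell_1\mid\sum_nq_n=0\}$, with $p_1$ the first unit vector, and with distinct $p_2,p_3,\ldots\in K$. Let $T$ and $x_1$ be the resulting map and point. The map
$$\widetilde Tx:=A^\top T(x_1+Ax)$$
is monotone and norm-to-weak-star continuous, hence maximal. Moreover, $\langle\widetilde Tx,\xi\rangle$ equals $1$ if $Ax=0$ and equals $0$ otherwise. Thus $\operatorname{Im}\widetilde T$ is not weakly connected. □

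In particular, let $X=\ell_\infty$, which is a Grothendieck space, and let $\xi\in X^{**}\setminus X$. Every element of $X^*$ is the weak-star limit of a bounded net in $\ker\xi$. Yet for $p\notin\ker\xi$, the set $\ker\xi\cup\{p\}$ is not the closure of the range of any maximal monotone map $X\to X^*$.
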